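# Scaling laws for noisy consensus protocols with time-varying weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a fixed reversible consensus matrix, Jadbabaie and Olshevsky expressed the steady-state disagreement caused by additive noise through hitting times, and asked what happens when the matrix varies in time. We treat protocols that are reversible at every step, keep the stationary distribution of a lazy nominal matrix, and have Dirichlet forms within relative error $\varepsilon<1$ of the nominal one. For every noise covariance, the disagreement exceeds the hitting-time formula by a factor of at most $C_\varepsilon\tau^\rho$, where $\tau$ is the nominal relaxation time and $\rho=(1-\sqrt{1-\varepsilon^2})/(1+\sqrt{1-\varepsilon^2})$. This order is attained. If the noises are uncorrelated and each weight has small relative error $\varepsilon$, the exponent falls to at most $\exp(-c\varepsilon^{-1/6})$. With symmetric weights and uncorrelated noises of equal variance, the average disagreement changes only by a constant factor. Even then, for every $\varepsilon>0$, the variance of one agent can go from bounded to polynomial in the network size.

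## I. Introduction

Many distributed algorithms repeatedly replace each agent's state by an average of nearby states. In practice the states are disturbed, and the weights change as gains drift or traffic is rerouted. A standard model is
$$x(t+1)=P(t)x(t)+w(t),\tag{1}$$
where the matrices $P(t)$ are stochastic and the noise vectors $w(t)$ are i.i.d. with mean zero and covariance $\Sigma_w$.

When $P(t)$ is a fixed reversible matrix, Jadbabaie and Olshevsky [1] computed the long-run disagreement from the hitting times of a Markov chain. Their formula shows which disturbances a network amplifies and which it absorbs, information that the spectral gap does not provide. They left its extension to time-varying systems open.

One might expect that small changes of the weights cost only a constant factor, since this is true for each matrix $P(t)$ held fixed. We show that this expectation is false and quantify the loss. Changing weights can transfer a disturbance from quickly decaying modes to slower ones, and the transfers compound across time scales.

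### A. Literature review

For fixed weights, disagreement has been expressed through eigenvalues [2], effective resistances [3] and hitting times [1]. Its dependence on lattice dimension was found in [4]. Noisy consensus under Markov switching is studied in [5].

For arbitrary switching with a common stationary distribution, the usual tool is the decrease of the variance at each step, as in [6]. It gives a spectral-gap bound, which can exceed the formula of [1] by a factor of order $\tau$. Worst-case hitting and mixing times of such time-varying chains are bounded in [7], [8]. If the stationary distribution changes, hitting times can be exponential [9].

Our spectral assumption is a discrete version of Lions' setting for non-autonomous evolution equations. Rough time dependence can destroy regularity there [10], [11], while estimates with power weights in time [12] support perturbative bounds. Anomalous exponents governed by self-similar solutions also occur for controlled martingales [13]. We know of no earlier sharp form of the decay estimate proved here.

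### B. Our contributions

Our first result gives the exact order of the worst-case loss for arbitrary noise covariances, when the Dirichlet forms stay within a given tolerance. For example, if they vary by a factor of four, the loss is of order $\tau^{1/9}$.

Our second result concerns uncorrelated noises and a small tolerance on each weight. The exponent then vanishes faster than every power of $\varepsilon$. The same bound holds for the variance of each agent under symmetric weights and equal noise variances. For this last quantity we prove that the exponent is nevertheless positive for every $\varepsilon>0$.

We also extend the upper bounds to a class of nonlinear protocols, and show that the Kemeny-constant law for formation control survives time variation up to constants.

### C. The organization of this paper

Section II states the main theorems and proves the upper bounds. Section III constructs the examples that give the lower bounds. Section IV treats formation control, and Section V lists what remains open.

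## II. Asymptotic disagreement under time-varying weights

*Throughout, the nominal matrix $P$ is an irreducible stochastic matrix on $n\ge2$ nodes, reversible with respect to $\pi$, with $P_{ii}\ge1/2$. Every $P(t)$ is stochastic and reversible with respect to the same $\pi$. The sequence $P(t)$ is fixed in advance.*

Write $\langle f,g\rangle=\sum_i\pi_if_ig_i$ and $\|f\|^2=\langle f,f\rangle$. Set
$$\mathcal E(f,g)=\sum_{i<j}\pi_iP_{ij}(f_i-f_j)(g_i-g_j),\qquad [f]=\mathcal E(f,f)^{1/2},$$
and define $\mathcal E_t$ in the same way from $P(t)$. Let $L$ be the restriction of $I-P$ to the mean-zero vectors, those with $\pi^Tf=0$. Its smallest eigenvalue is $1/\tau$, and its largest is at most $1$.

For $0<\varepsilon<1$ we consider a spectral tolerance and a stronger tolerance on the weights:
$$|\mathcal E_t(f,f)-\mathcal E(f,f)|\le\varepsilon\,\mathcal E(f,f)\quad\text{for all }f,t,\tag{S}$$
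$$|P_{ij}(t)-P_{ij}|\le\varepsilon P_{ij}\quad\text{for all }i\ne j\text{ and all }t.\tag{W}$$
Condition (S) allows the communication graph to change. Put
$$\gamma=\sqrt{1-\varepsilon^2},\qquad \rho=\frac{1-\gamma}{1+\gamma}.$$
The positive constants $c,C$ are absolute, while $c_\varepsilon,C_\varepsilon$ depend only on $\varepsilon$. We write $a\lesssim b$ for $a\le Cb$.

With $e(t)=x(t)-(\pi^Tx(t))\mathbf 1$, our performance measures are
$$\delta_{\rm ss}=\limsup_{t\to\infty}E\|e(t)\|^2,\qquad V_k=\limsup_{t\to\infty}E\,e_k(t)^2 .$$
For the nominal protocol, Theorem 1 of [1] states that
$$\delta_{\rm ss}(P,\Sigma_w)=\pi^TH_{P^2}D_\pi\Sigma_wD_\pi\mathbf 1-{\rm Tr}(H_{P^2}D_\pi\Sigma_wD_\pi),$$
where $D_\pi={\rm diag}(\pi)$ and $H_{P^2}$ is the matrix of expected hitting times of $P^2$.

**Theorem 1 (Arbitrary Noise Covariances).** *Let $0<\varepsilon<1$.*

*(a) If (S) holds, then for every $\Sigma_w$,*
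$$\delta_{\rm ss}(\{P(t)\},\Sigma_w)\le C_\varepsilon\,\tau^\rho\,\delta_{\rm ss}(P,\Sigma_w).$$

*(b) There are periodic symmetric protocols satisfying (S), with rank-one $\Sigma_w$ and arbitrarily large $\tau$, for which*
$$\delta_{\rm ss}(\{P(t)\},\Sigma_w)\ge c_\varepsilon\,\tau^\rho\,\delta_{\rm ss}(P,\Sigma_w)>0.$$

**Theorem 2 (Uncorrelated Noises).** *There is an absolute $\varepsilon_0>0$ such that the following hold for $0<\varepsilon\le\varepsilon_0$, with*
$$\eta=\exp(-c\varepsilon^{-1/6}),\qquad \kappa=\exp(-C\varepsilon^{-3}).$$

*(a) If (W) holds and $\Sigma_w$ is diagonal, then*
$$\delta_{\rm ss}(\{P(t)\},\Sigma_w)\le C_\varepsilon\,\tau^\eta\,\delta_{\rm ss}(P,\Sigma_w).$$
*If moreover $P$ is symmetric and $\Sigma_w=I$, then $V_k(\{P(t)\})\le C_\varepsilon\tau^\eta V_k(P)$ for every $k$.*

*(b) For arbitrarily large $n$ there is a periodic symmetric protocol satisfying (W), with $\Sigma_w=I$ and $\tau\le n^5$, in which some agent $k$ has*
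$$V_k(P)\le32,\qquad V_k(\{P(t)\})\ge c_\varepsilon n^\kappa .$$

### A. Proof of Theorem 1(a)

The idea is to combine the variance $\|u\|^2$ with the quadratic form $\langle u,L^{-1}u\rangle$ that underlies hitting times. Their coefficients will depend on the age of the disturbance. We start with a single update.

**Lemma 3 (One Step).** *Assume (S). Let $u$ have mean zero, and put $v=P(t)u$ and $d=u-v$. Then*
$$\langle d,L^{-1}d\rangle-2\langle d,u\rangle+\gamma^2\langle u,Lu\rangle\le0,\tag{2}$$
$$\|u\|^2-\|v\|^2\ge\gamma^2[u]^2+\langle d,(L^{-1}-I)d\rangle\ge\gamma^2[u]^2.\tag{3}$$

*Proof.* On mean-zero vectors, (S) says that $I-P(t)=L+L^{1/2}BL^{1/2}$ with $\|B\|\le\varepsilon$. Hence $\|L^{-1/2}(d-Lu)\|^2\le\varepsilon^2\|L^{1/2}u\|^2$, which is equivalent to (2). Substituting $2\langle d,u\rangle=\|u\|^2-\|v\|^2+\|d\|^2$ gives (3). ∎

In particular, each step multiplies $\|u\|^2$ by at most $1-\gamma^2/\tau$. The initial condition therefore does not affect $\delta_{\rm ss}$ or $V_k$, and we take $x(0)=0$.

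Put $\Phi(t,s)=P(t-1)\cdots P(s)$, with $\Phi(t,t)=I$, and $\tilde w=w(0)-(\pi^Tw(0))\mathbf 1$. Then
$$E\|e(t)\|^2=\sum_{s=1}^tE\|\Phi(t,s)\tilde w\|^2.\tag{4}$$
For the nominal protocol this converges to $E\langle\tilde w,(2L-L^2)^{-1}\tilde w\rangle$. Thus
$$\delta_{\rm ss}(P,\Sigma_w)\le E\langle\tilde w,L^{-1}\tilde w\rangle\le2\delta_{\rm ss}(P,\Sigma_w).\tag{5}$$

**Lemma 4 (Decay of an Arbitrary Disturbance).** *Under (S), every mean-zero $u$ satisfies*
$$\|\Phi(s+r,s)u\|^2\le C_\varepsilon(1+r)^{\rho-1}\langle u,L^{-1}u\rangle .$$

*Proof.* Relabel time so that $u_1=u$ and $u_{t+1}=P(t)u_t$. For $0<\mu\le1$ define
$$Y_t(\mu)=1-\gamma(1-\mu)+\frac\rho t\,\frac{1-\mu}{\mu},\qquad W_t=\langle u_t,Y_t(L)u_t\rangle .$$
Fix $t\ge1$ and put $h=\rho/(t+1)\le1/2$, $m=(1-\mu)/\mu$ and $z=\gamma\mu-h$. Then $Y_{t+1}=1-mz$.

For real $a,b$, minimizing over $b$ shows that $(a-b)^2+zb^2\ge za^2/(1+z)$. Hence
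$$Y_{t+1}b^2\le b^2+m(a-b)^2-\frac{mz}{1+z}a^2 .$$
Apply this to the coordinates $a,b$ of $u_t,u_{t+1}$ in an orthonormal eigenbasis of $L$, and sum. By (3), $W_{t+1}\le\langle u_t,Z(L)u_t\rangle$, where
$$Z=1-\gamma^2\mu-\frac{mz}{1+z}=Y_{t+1}-\gamma^2\mu+\frac{mz^2}{1+z}.$$
Since $1/(1+z)\le1+2h$, the last term is at most $(1-\mu+2h)z^2/\mu$. Expanding $z^2$ gives
$$Z\le Y_{t+1}-2\gamma h+\frac{h^2}{\mu}+4h\mu-\gamma^2\mu^2+\frac{2h^3}{\mu}.$$
Substituting the value of $h$,
$$Z\le Y_t-\frac{2\gamma\rho}{t}-\frac{\rho(1-\rho)}{t^2\mu}+\frac{4\mu}t-\gamma^2\mu^2+\frac C{t^2}\Big(1+\frac1{t\mu}\Big).$$

The definition of $\rho$ is equivalent to $2\gamma\rho=(1-\rho)(1-\gamma)$. So the second and third terms sum to at most $-(1-\rho)Y_t/t+\mu/t$. Also $5\mu/t-\gamma^2\mu^2\le C_\varepsilon/t^2$ and $1+1/(t\mu)\le C_\varepsilon Y_t$. Therefore
$$W_{t+1}\le\Big(1-\frac{1-\rho}t+\frac{C_\varepsilon}{t^2}\Big)W_t .$$
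The lemma follows by iterating, because $W_1\le\langle u,L^{-1}u\rangle$ and $W_t\ge(1-\gamma)\|u_t\|^2$. ∎

*Proof of Theorem 1(a).* In a product of $r$ matrices, apply Lemma 4 to the first $\lfloor r/2\rfloor$ steps and the contraction to the rest. This adds a factor $e^{-\gamma^2r/(2\tau)}$ to the bound. Now use (4), (5) and
$$\sum_{r\ge0}(1+r)^{\rho-1}e^{-\gamma^2r/(2\tau)}\le C_\varepsilon\tau^\rho.\qquad∎$$

### B. Proof of Theorem 2(a)

A disturbance at node $k$ has mean-zero part proportional to
$$\varphi_k=\mathbf 1_{\{k\}}/\pi_k-\mathbf 1 .$$
Put $H_k=\langle\varphi_k,L^{-1}\varphi_k\rangle$, which is the mean hitting time of $k$ for $P$ started from $\pi$. By Cauchy–Schwarz, every vector $f$ satisfies
$$|f_k-\pi^Tf|=|\langle\varphi_k,f\rangle|\le\sqrt{H_k}\,[f].\tag{6}$$

Assume (W) with $\varepsilon\le1/3$. Relabel time so that $v_1=\varphi_k$ and $v_{t+1}=P(t)v_t$, and define
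$$R_a^2=\Big(\sqrt{H_k}+\sum_{t<a}[v_t]\Big)^2+a\|v_a\|^2 .$$

Lemma 4 permits exponential growth in the number $N$ of time scales. We will show that the growth is at most linear until $N$ is very large. The effect of the changing weights is controlled by the total absolute flux through each edge. An entropy estimate bounds this flux with a loss of only a power of $\log N$.

The use of entropy to control absolute values of flows was suggested by [14]. The logarithmic test function is in the spirit of Moser's estimates for parabolic equations.

**Lemma 5 (A Window of $N$ Time Scales).** *There is an absolute $c_0>0$ with the following property. Let $N\ge4$ be a power of two with $\varepsilon(\log N)^6\le c_0$. Let $a\ge1$ be an integer and $b=2^Na$. Then*
$$\sum_{a\le t<b}\|v_t\|^2\le7R_a^2,\qquad R_b^2\le CN R_a^2 .$$

*Proof.* Unmarked sums over $t$ run over $a\le t<b$. Put
$$\Lambda=\log N,\qquad D=\sum_t\|v_t\|^2,\qquad X=R_a^2+D .$$
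We have $\sum_t1/t\le N$. Summation by parts in (3), followed by Cauchy–Schwarz, gives
$$\sum_tt[v_t]^2\lesssim X,\qquad\sum_t[v_t]\lesssim\sqrt{NX}.\tag{7}$$

For an edge $e=\{i,j\}$ write $c_e=\pi_iP_{ij}$ and $|\nabla f|(e)=|f_i-f_j|$. Edge functions carry the norm $\|F\|_c^2=\sum_ec_eF(e)^2$. With absolute values taken entrywise, define
$$g_t=\sum_{a\le s<t}|v_s|,\qquad A=\sum_t|\nabla v_t|,\qquad M=\max_{a\le t\le b}|\nabla g_t| .$$
Since $|v_{t+1}|\le P(t)|v_t|$, every $f\ge0$ satisfies
$$\langle|v_{t+1}|,f\rangle\le\langle|v_t|,f\rangle-\mathcal E_t(|v_t|,f).\tag{8}$$

*Step 1: a maximal inequality.* For an interval $I=[p,p')$ in the window, put $f_t=g_t-g_p$. Then $[f_{p'}]^2\le2\sum_{t\in I}\mathcal E(|v_t|,f_{t+1})$. By (8) and summation by parts,
$$\sum_{t\in I}\mathcal E_t(|v_t|,f_{t+1})\le\sum_{t\in I}\langle|v_t|-|v_{t+1}|,f_{t+1}\rangle\le\sum_{t\in I}\|v_t\|^2 .$$
Replacing $\mathcal E_t$ by $\mathcal E$ costs at most $\varepsilon\sum_{t\in I}\sum_ec_e|\nabla v_t|A$. Hence any family of disjoint intervals satisfies
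$$\sum_{[p,p')}[g_{p'}-g_p]^2\le2D+2\varepsilon\|A\|_c^2 .$$

We now use the Rademacher–Menshov argument. Split the window into the $N$ blocks $[2^ja,2^{j+1}a)$, and consider the $1+\log_2N$ dyadic partitions of this list. An initial segment of the window consists of at most one interval from each partition, together with part of one block. The partial blocks are controlled by
$$\sum_{\text{blocks }I}\Big\|\sum_{t\in I}|\nabla v_t|\Big\|_c^2\le\sum_tt[v_t]^2\lesssim X .$$
Cauchy–Schwarz on each edge therefore gives
$$\|M\|_c^2\lesssim\Lambda^2\big(X+\varepsilon\|A\|_c^2\big).\tag{9}$$

*Step 2: a weight.* Choose $\zeta>0$ with $\zeta\sum_t\|v_t\|\le X$, and put
$$\omega_t=g_{t+1}+N^{-2}g_b+\zeta\mathbf 1 .$$
Since $\omega_t-\omega_{t-1}=|v_t|$, at each node we have
$$\sum_t|v_t|/\omega_t\le\log(1+N^2).\tag{10}$$

Next we use that the disturbance starts at one node. Iterate (8) from time $1$ with $f=g_b$. Using $|v_1|\le\mathbf 1_{\{k\}}/\pi_k+\mathbf 1$ and (6), we get
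$$\langle|v_t|,g_b\rangle\le2g_b(k)+\Big(\sqrt{H_k}+2\sum_{1\le s<t}[v_s]\Big)[g_b].$$
Here $[g_b]\le\sum_t[v_t]$, and $g_b(k)\le\sqrt{H_k}\sum_t[v_t]$ by (6). So (7) gives $\langle|v_t|,g_b\rangle\lesssim NX$ throughout the window. Hardy's inequality gives
$$\sum_t\frac{\|v_t\|}{t}\sum_{a\le s\le t}\|v_s\|\le2D.$$
Together these bounds yield
$$\langle|v_a|,\omega_a\rangle+\sum_t\frac{\langle|v_t|,\omega_t\rangle}t\lesssim X.\tag{11}$$

*Step 3: the entropy estimate.* For $z\ge0$ and $\omega>0$ let
$$\Psi(z,\omega)=z+\omega\log\frac{\omega+Nz}{\omega+z}.$$
Direct calculation shows that
$$0\le\Psi\le z+\Lambda\omega,\qquad \partial_z\Psi\ge\frac1{z/\omega+1/N},\qquad z\,\partial_z\Psi\le z+\omega,\qquad|\partial_\omega\Psi|\le\Lambda.\tag{12}$$
Define
$$B_t(y,\omega)=\int_0^{|y|}\Psi(ts,\omega)\,ds,\qquad Q_t=\sum_i\pi_iB_t\big(v_t(i),\omega_t(i)\big).$$
The function $B_t$ is nonnegative and convex in $y$. By (11) and (12), $Q_a\lesssim\Lambda X$.

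First replace $v_t$ by $v_{t+1}$ in $Q_t$, keeping $t$ and $\omega_t$ fixed. We drop the time index on $v$, $\omega$ and $B$. The number $(P(t)v)_i$ is a convex combination of $v_i$ and the numbers $(v_i+2v_j)/3$, $j\ne i$, the latter having weights $\frac32P_{ij}(t)$. By Jensen's inequality, the change is at most the sum over edges of $\frac32\pi_iP_{ij}(t)$ times
$$B\Big(\frac{v_i+2v_j}3,\omega_i\Big)-B(v_i,\omega_i)+B\Big(\frac{v_j+2v_i}3,\omega_j\Big)-B(v_j,\omega_j).$$

Label the edge so that $|v_i|\ge|v_j|$. By (12), replacing $\omega_j$ by $\omega_i$ changes this expression by at most $\Lambda|\nabla v||\nabla\omega|\le2\Lambda|\nabla v|M$. Between $v_i$ and $v_j$, the second derivative of $B(\cdot,\omega_i)$ is at least $t/m_t(e)$, where
$$m_t(e)=\frac{t|v_i|}{\omega_i}+\frac{t|v_j|}{\omega_j}+\frac1N .$$
By strong convexity, the expression is therefore at most
$$-\frac{2t|\nabla v|^2}{9m_t(e)}+2\Lambda|\nabla v|M .$$

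Next, if $t+1<b$, replace $(t,\omega_t)$ by $(t+1,\omega_{t+1})$. By (12), the increase is at most
$$(1+\Lambda)\|v_{t+1}\|^2+\langle|v_{t+1}|,\omega_{t+1}\rangle/t .$$
By (11), these increases sum to $O(\Lambda X)$. Telescoping and discarding the nonnegative final value gives
$$\sum_t\sum_ec_e\frac{t|\nabla v_t|^2}{m_t(e)}\lesssim\Lambda X+\Lambda\|A\|_c\|M\|_c .$$

By (10), $\sum_tm_t(e)/t\lesssim\Lambda$ for every edge. Cauchy–Schwarz in $t$ then shows that $\|A\|_c^2\lesssim\Lambda^2X+\Lambda^2\|A\|_c\|M\|_c$. Combining this with (9),
$$\|A\|_c^2\lesssim\Lambda^2X+\Lambda^4\|M\|_c^2\lesssim\Lambda^6\big(X+\varepsilon\|A\|_c^2\big).$$
For sufficiently small $c_0$ it follows that
$$\varepsilon\|A\|_c^2\le X/2.\tag{13}$$

*Step 4: closing the estimate.* Let $S_t=\sum_{s=a}^tv_s$ and $S=S_{b-1}$. Summation by parts gives
$$D=\langle v_a,S\rangle+\sum_t\mathcal E_t(v_t,S_t-S).$$
The first term equals $\langle v_1,S\rangle-\sum_{t<a}\mathcal E_t(v_t,S)$, so it is at most $2R_a[S]$. In the second, replacing $\mathcal E_t$ by $\mathcal E$ costs at most $\varepsilon\|A\|_c^2$. By (3),
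$$\sum_t\mathcal E(v_t,S_t-S)=\tfrac12\sum_t[v_t]^2-\tfrac12[S]^2\le\|v_a\|^2-\tfrac12[S]^2 .$$
With (13) we obtain $D\le3R_a^2+X/2$, that is, $D\le7R_a^2$. The bound on $R_b$ follows from (7) and $b\|v_b\|^2\le2D$. ∎

*Proof of Theorem 2(a).* Take the largest $N$ allowed by Lemma 5, and apply the lemma with $a=2^{Nj}$ for $j\ge0$. Since $R_1^2\le2H_k$, for $a\le t<2^Na$ we have
$$t\|v_t\|^2\le8R_a^2\le16H_k(CN)^j\le16H_k\,t^{\log_2(CN)/N}.$$
For suitable $c$ and $\varepsilon_0$, the last exponent is at most $\eta$. Hence
$$\|\Phi(s+r,s)\varphi_k\|^2\le16(1+r)^{\eta-1}H_k.\tag{14}$$

Let $\Sigma_w={\rm diag}(\sigma_k^2)$. Since $\tilde w=\sum_kw_k(0)\pi_k\varphi_k$,
$$E\|\Phi\tilde w\|^2=\sum_k\sigma_k^2\pi_k^2\|\Phi\varphi_k\|^2,\qquad E\langle\tilde w,L^{-1}\tilde w\rangle=\sum_k\sigma_k^2\pi_k^2H_k .$$
Summing as in the proof of Theorem 1(a) proves the first claim.

For symmetric $P$ and $\Sigma_w=I$, we have $E\,e_k(t)^2=\frac1n\sum_{s=1}^t\|\Phi(t,s)^T\varphi_k\|^2$ and $V_k(P)\ge H_k/(2n)$. Transposition only reverses the order of the matrices, so (14) applies and proves the second claim. ∎

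### C. The symmetric case with equal variances

Write $K(P)={\rm Tr}\,L^{-1}$ for the Kemeny constant. For symmetric $P$, [1] gives $\delta_{\rm ss}(P,\sigma^2I)=\sigma^2K(P^2)/n$. This identity is stable for every tolerance.

**Proposition 6 (Stability of the Kemeny Law).** *If $P$ is symmetric and (S) holds, then*
$$\frac{\gamma^2}{64}\,\frac{\sigma^2K(P^2)}n\le\delta_{\rm ss}(\{P(t)\},\sigma^2I)\le\frac2{\gamma^2}\,\frac{\sigma^2K(P^2)}n .$$

*Proof.* Restrict all matrices to mean-zero vectors. By (4), $E\|e(t)\|^2=\frac{\sigma^2}n\sum_s\|\Phi(t,s)\|_F^2$. Let $\lambda_1\le\lambda_2\le\cdots$ be the eigenvalues of $L$.

By (3), $P(t)^2\preceq I-\gamma^2L$. So the $j$th largest singular value satisfies $s_j(P(t))^2\le1-\gamma^2\lambda_j$. Horn's inequalities [15, Section 3.3] give $\|A_1\cdots A_r\|_F^2\le\sum_j\prod_is_j(A_i)^2$. Summing over $r$ bounds $\delta_{\rm ss}$ by $\sigma^2K(P)/(\gamma^2n)$.

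Conversely, let $u$ be a unit eigenvector with eigenvalue $\lambda$, and put $u_r=\Phi(s+r,s)u$. By (3),
$$\langle u-u_r,u\rangle\le2\sqrt\lambda\sum_{i<r}[u_i]\le2\sqrt{\lambda r}/\gamma .$$
Thus $\|u_r\|\ge1/2$ for $0\le r\le\gamma^2/(16\lambda)$. Summing over $r$ and an eigenbasis gives $\delta_{\rm ss}\ge\gamma^2\sigma^2K(P)/(64n)$. Finally, $K(P^2)\le K(P)\le2K(P^2)$. ∎

### D. A consequence for nonlinear protocols

**Corollary 7.** *Consider*
$$x_i(t+1)=x_i(t)+\sum_jP_{ij}\,\psi_{ij}\big(x_j(t)-x_i(t)\big)+w_i(t),\qquad x(0)=0.$$
*Suppose that each $\psi_{ij}=\psi_{ji}$ is odd, with difference quotients in $[1-\varepsilon,1+\varepsilon]$, and that $w(t)$ has the same law as $-w(t)$. Then the steady-state disagreement is at most $C_\varepsilon\tau^\rho\delta_{\rm ss}(P,\Sigma_w)$. If the coordinates of $w(t)$ are independent and $\varepsilon\le\varepsilon_0$, then $\rho$ may be replaced by $\eta$.*

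*Proof.* Symmetry gives $E\,e(t)=0$. The Efron–Stein inequality therefore yields
$$E\|e(t)\|^2\le\tfrac12\sum_{s<t}E\|e(t)-e^{(s)}(t)\|^2,$$
where $e^{(s)}$ is obtained by resampling $w(s)$. After that update, the difference of the two trajectories evolves by matrices satisfying (W). Apply Lemma 4 to each realization and sum as before. For independent coordinates, resample one coordinate at a time and use (14). ∎

## III. Examples

### A. A self-similar protocol: proof of Theorem 1(b)

We first build a slowly decaying trajectory with symmetric matrices that need not be stochastic. We then arrange for every noise sample to launch such a trajectory, and finally turn the system into a consensus protocol.

**Lemma 8 (A Slow Trajectory).** *For all sufficiently large $\theta$ there are symmetric matrices $L_0,\dots,L_M$ and a vector $u_0\ne0$ with the following properties. The spectrum of $L_0$ lies in $[1/\theta,1/4]$, we have $(1-\varepsilon)L_0\preceq L_r\preceq(1+\varepsilon)L_0$, and the vectors $u_r=(I-L_r)u_{r-1}$ satisfy*
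$$\sum_{r=0}^M\|u_r\|^2\ge c_\varepsilon\theta^\rho\langle u_0,L_0^{-1}u_0\rangle .$$

*Proof.* Begin in $L^2([1/\theta,1/4],\lambda^\rho d\lambda)$, with $L_0$ acting as multiplication by $\lambda$. Let $K\ge4$ be an integer to be chosen. For integers $2K\le t\le\rho\theta/4$ set
$$u_t(\lambda)=a_te^{-\gamma\lambda t},\qquad a_{2K}=1,\qquad a_{t+1}=(1+h)a_t,\qquad h=\frac\rho t\Big(1-\frac Kt\Big).$$
Then $u_t-u_{t+1}=qu_t$, where $q=1-(1+h)e^{-\gamma\lambda}$. We claim that (2) holds strictly for this step, that is,
$$\int_{1/\theta}^{1/4}F(\lambda)\lambda^\rho e^{-2\gamma\lambda t}\,d\lambda<0,\qquad F=\frac{q^2}\lambda-2q+\gamma^2\lambda.\tag{15}$$

On $(0,1/4]$ we have $q=\gamma\lambda-h+O(\lambda^2+\lambda h)$, so
$$F=\frac{h^2}\lambda+2(1-\gamma)h-2\gamma(1-\gamma)\lambda+O(\lambda^2+h^2).$$
Consider the probability density proportional to $\lambda^\rho e^{-2\gamma\lambda t}$ on $(0,\infty)$. Under it, $1/\lambda$ has mean $2\gamma t/\rho$ and $\lambda$ has mean $(1+\rho)/(2\gamma t)$. Since $(1-\gamma)(1+\rho)=2\rho$, the three main terms have mean
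$$\frac{2\gamma th^2}\rho+2(1-\gamma)h-\frac{2\rho}t\le2h-\frac{2\rho}t=-\frac{2\rho K}{t^2}.$$
Adding the remainder and removing $\lambda>1/4$ changes this by at most $C_\varepsilon/t^2$, uniformly in $K$. Fix $K=K(\varepsilon)$ so that the result is negative. For $\lambda<1/\theta$ we have $\lambda\le h/2$, hence $q\le0$ and $F\ge0$. Removing this range as well proves (15).

Next, $a_t\ge c_\varepsilon t^\rho$, and integration over $[1/t,2/t]$ gives $\|u_t\|^2\ge c_\varepsilon t^{\rho-1}$. Also $\langle u_{2K},L_0^{-1}u_{2K}\rangle\le C_\varepsilon$. Replacing the integrals by a sufficiently fine Riemann sum preserves these finitely many inequalities, up to constants, and makes the space finite dimensional.

By (2), the vector $L_0^{-1/2}(u_t-u_{t+1}-L_0u_t)$ is at most $\varepsilon$ times as long as $L_0^{1/2}u_t$. A scaled reflection $B$, symmetric and of norm at most $\varepsilon$, maps the latter vector to the former. The matrix $L_0+L_0^{1/2}BL_0^{1/2}$ then realizes the step. Relabeling time completes the proof. ∎

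**Amplifying every noise sample.** Scale $u_0$ so that $\langle u_0,L_0^{-1}u_0\rangle=\varepsilon^2/4$. Take the orthogonal sum of a line, spanned by a unit vector $b$, and $M+1$ copies of the space in Lemma 8. Put
$$A=\tfrac14\oplus L_0\oplus\cdots\oplus L_0 .$$
To define $A(t)$, let copy $j$ use $L_r$, where $r=t-j$ modulo $M+1$. For the copy with $r=0$, also add the coupling $-(bu_0^T+u_0b^T)$.

After multiplication by $A^{-1/2}$ on both sides, the perturbations act on orthogonal subspaces and have norm at most $\varepsilon$. Hence $(1-\varepsilon)A\preceq A(t)\preceq(1+\varepsilon)A$.

Under the updates $I-A(t)$, the vector $b$, whenever it is injected, produces $u_0,u_1,\dots,u_M$ in one copy during the next $M+1$ steps. Unit-variance noise in direction $b$ therefore produces variance at least $c_\varepsilon\theta^\rho$. The nominal variance is $\sum_{r\ge0}(3/4)^{2r}=16/7$.

**Passing to stochastic matrices.** For a symmetric matrix $0\preceq T\prec I$, the Mehler operator is
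$$\Gamma(T)f(x)=E\,f\big(Tx+(I-T^2)^{1/2}Z\big),$$
where $Z$ is standard Gaussian. It is a self-adjoint Markov operator for the standard Gaussian measure. On the Hermite polynomials of degree $m$ it acts as $T^{\otimes m}$ on symmetric tensors [16, Chapter 4]. In particular, it acts as $T$ on linear functions.

Take $T=I-2A$ and $T(t)=I-2A(t)$. Tensor powers preserve the order of positive semidefinite matrices, so $T(t)^{\otimes m}$ lies between the matrices $(I-2(1\pm\varepsilon)A)^{\otimes m}$. For eigenvalues $\lambda_i$ of $A$, the function $s\mapsto1-\prod_{i=1}^m(1-2s\lambda_i)$ is concave on $[0,2]$ and vanishes at $0$. Comparing its values at $1-\varepsilon$, $1$ and $1+\varepsilon$ gives
$$(1-\varepsilon)(I-\Gamma(T))\preceq I-\Gamma(T(t))\preceq(1+\varepsilon)(I-\Gamma(T)).$$

Partition the Gaussian space into $n$ boxes of equal measure, and let $\Pi$ average over the boxes. On the range of $\Pi$ define
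$$P=\tfrac12\Pi(I+\Gamma(T))\Pi,\qquad P(t)=\tfrac12\Pi(I+\Gamma(T(t)))\Pi .$$
These matrices are symmetric and stochastic, with positive entries and diagonal entries at least $1/2$. They satisfy (S), and $\tau\le\theta$. Let the noise be $\xi(t)\Pi\ell$, where $\ell(x)=b^Tx$ and the $\xi(t)$ are independent standard Gaussians.

Along nested partitions that generate the Borel sets, $\Pi\to I$ strongly. The lower bound above involves finitely many products, so it persists for a sufficiently fine partition. The nominal disagreement tends to $16/7$ by dominated convergence, since its $r$th term is at most $(1-1/\theta)^{2r}$.

The ratio of the two disagreements is thus at least $c_\varepsilon\theta^\rho\ge c_\varepsilon\tau^\rho$. By Theorem 1(a), $\tau\to\infty$ as $\theta\to\infty$. ∎

### B. A layered graph: proof of Theorem 2(b)

Let $X_r$ be a walk from $k$ driven by a finite list of symmetric stochastic matrices. If (1) repeats this list periodically in reverse order, with $\Sigma_w=I$, then
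$$V_k\ge\sum_r\sum_i\big(\Pr(X_r=i)-1/n\big)^2.\tag{16}$$
It therefore suffices to steer the walk into a poorly connected region. On a tree, bounded changes of conductance can bias a walk, an idea used in [17]. We use graphs of large girth and let the possible starting points take turns as the root.

Assume $\varepsilon\le1/2$ and put $q=(1-\varepsilon)/(1+\varepsilon)\ge1/3$. Let $m$ be the least positive integer with $q^{-m}\ge2(24m)^2$. Then $m=O(\varepsilon^{-1}\log(2/\varepsilon))$ and $q^{-m}=O(m^2)$. Set
$$M=2m^2,\qquad d=4M,\qquad p=1/(24m).$$

**The slab.** Take a path on $0,\dots,m$ with each edge replaced by $d$ parallel edges. We lift it using Margulis' construction [18].

Put $U=\begin{pmatrix}1&2\\0&1\end{pmatrix}$, and label the edges by the matrices $U^jU^TU^{-j}$, $1\le j\le md$. These freely generate a subgroup of $SL_2(\mathbb Z)$. Nonempty reduced words of length at most $2M+3$ have entries of size $\exp(O(M\log m))$. They therefore remain different from the identity modulo some prime $\ell=\exp(O(M\log m))$.

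The slab has vertex set $\{0,\dots,m\}\times SL_2(\mathbb F_\ell)$. An edge with label $s$ between $i$ and $i+1$ lifts to the edges joining $(i,x)$ to $(i+1,xs)$. The girth exceeds $2M+3$, and each layer has $N$ vertices, where $\log N=O(m^2\log m)=O(\varepsilon^{-3})$.

**The network.** Glue $J$ slabs end to end, obtaining layers $0,\dots,mJ$, and keep one connected component. Give each edge between layers $i$ and $i+1$ conductance $q^i/(16d)$.

Call the vertices in layers divisible by $m$ *stations*, and list them as $z_1,z_2,\dots$ in order of layer. Let $R$ be a sufficiently large absolute integer multiple of $m^2$. In particular $R\ge\max(q^{-m},d,1/p)$. A station $z_\nu$ in layer $i$ receives mass $\lceil R^{2\nu}q^i\rceil$, and every other vertex receives mass $1$. Since $\nu\ge i/m+1$, we have $R^{2\nu}q^i\ge1$.

Add a vertex $k$ of mass $1$, joined by edges of conductance $1/16$ to $z_1$ and to a new vertex $o$. Put $Y=R^{N(J+1)}$. The total mass outside $o$ is at most $Y^3$, and every conductance is at least $1/(16Y)$. Choose the mass of $o$ so that the total mass is $n=Y^5$.

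Finally, replace each vertex $x$ of mass $\mu_x$ by $\mu_x$ agents. Between agents of adjacent vertices $x,y$ use the weight $c_{xy}/(\mu_x\mu_y)$, where $c_{xy}$ is the conductance. The remaining weight goes on the diagonal. This defines a symmetric $P$ with $P_{ii}\ge1/2$, whose walk moves from $x$ to $y$ with probability $c_{xy}/\mu_x$.

**The nominal protocol.** Every positive entry of $P$ is at least $n^{-3}$. A connected graph with minimum weight $a$ has spectral gap at least $a/n^2$, so $\tau\le n^5$.

By Thomson's principle, $V_k(P)\le H_k/n$ is at most the energy of any unit flow from $k$ to the uniform distribution. Send the share of $o$ directly, at cost at most $16$. Send the rest along a spanning tree, at cost at most $Y^3(Y^{-2})^2\cdot16Y=16$. Spreading these flows evenly among the agents gives $V_k(P)\le32$.

**The schedule.** For each station $z_\nu$ outside the last layer, use the following weights during the time window $[R^{2\nu-1},R^{2\nu+1})$. In the slab above $z_\nu$, the ball of radius $M+1$ about $z_\nu$ is a tree. Orient its edges away from $z_\nu$. Multiply the conductances of upward edges by $1+\varepsilon$ and those of downward edges by $1-\varepsilon$. All other conductances stay nominal. Condition (W) holds.

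Consider the jumps of a walk from $z_\nu$ under these weights. The first is upward with probability at least $1/3$.

At an interior vertex within distance $M$, all outgoing edges have equal conductance, because $(1+\varepsilon)q=1-\varepsilon$. The incoming edge has at most three times this conductance. So a non-backtracking upward jump has probability at least $(d-1)/(2d+2)$, and so does a non-backtracking downward jump. Until the walk leaves the interior, any prescribed sequence of at most $M$ layer changes thus has at least half its probability under simple random walk.

Simple random walk from $1$ reaches $m$ before $0$ with probability $1/m$, and its mean exit time is $m-1$. By Markov's inequality, it reaches $m$ before $0$ and within $M$ steps with probability at least $1/(2m)$. Our walk therefore crosses the slab within $M+1$ jumps with probability at least $1/(12m)$.

It remains to check the timing. The probability of leaving $z_\nu$ in one step is of order $R^{-2\nu}$. A walk that arrives before the window opens is therefore still there at its opening with probability $1-O(1/R)$. Given a successful sequence of jumps, the expected crossing time is $O(MR^{2\nu})$. It fits inside the window with probability $1-O(M/R)$.

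By the choice of $R$, the walk reaches the next layer of stations during the window with probability at least $p$. The window of the station it reaches has not yet opened, so the argument repeats.

**The variance.** The walk moves from $k$ to $z_1$ in its first step with probability $1/16$. Hence some station $z_\nu$ in the last layer is reached before time $R^{2\nu-1}$ with probability at least $p^J/(16N)$. The walk then stays until time $R^{2\nu}$ with probability at least $1/2$.

Throughout $[R^{2\nu-1},R^{2\nu}]$, this station is thus occupied with probability at least $\alpha=p^J/(32N)\ge Y^{-2}$. Its mass $\mu$ satisfies $\mu\le2R^{2\nu}q^{mJ}$ and $\mu/n\le Y^{-3}\le\alpha/2$. By (16) and Cauchy–Schwarz,
$$V_k(\{P(t)\})\ge\frac{R^{2\nu}}2\cdot\frac{\alpha^2}{4\mu}\ge\frac c{N^2}\big(p^2q^{-m}\big)^J\ge\frac{c\,2^J}{N^2}.$$
Finally, $2^{J+1}=n^{\log2/(5N\log R)}$, and this exponent is at least $\exp(-C\varepsilon^{-3})$. Letting $J\to\infty$ completes the proof. ∎

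**Summary.** The table gives the worst-case ratio of time-varying to nominal performance. Constants may depend on $\varepsilon$, and the rows involving $\eta$ assume $\varepsilon\le\varepsilon_0$.

| Noise and weights | Tolerance | Quantity | Worst-case ratio |
|---|---|---|---|
| Arbitrary $\Sigma_w$ | (S) | $\delta_{\rm ss}$ | $\Theta(\tau^\rho)$ |
| Diagonal $\Sigma_w$ | (W) | $\delta_{\rm ss}$ | $O(\tau^\eta)$ |
| $\Sigma_w=I$, symmetric weights | (W) | $V_k$ | between $\tau^{\kappa/5}$ and $\tau^\eta$ |
| $\Sigma_w=I$, symmetric weights | (S) | $\delta_{\rm ss}$ | $\Theta(1)$ |

## IV. Formation control with time-varying gains

Consider the formation model of [1] with changing gains. Vehicles in $\mathbb R^d$ on a connected graph update their positions by
$$\mathbf p_i(t+1)=\mathbf p_i(t)+\sum_{j\sim i}f_{ij}(t)\big(\mathbf p_j(t)-\mathbf p_i(t)-\mathbf r_{ij}\big)+\mathbf n_i(t).$$
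The offsets $\mathbf r_{ij}$ are realized by some configuration. The noises are i.i.d. over vehicles and times, with mean zero and covariance $\sigma^2I$. Let ${\rm Form}$ be the limit superior of the mean squared distance per vehicle to the nearest configuration in formation.

**Corollary 9.** *Suppose that the nominal gains $f_{ij}=f_{ji}>0$ satisfy $\sum_jf_{ij}\le1/2$, and let $P$ be the stochastic matrix with these off-diagonal entries. If $f_{ij}(t)=f_{ji}(t)$ and $|f_{ij}(t)-f_{ij}|\le\varepsilon f_{ij}$, then*
$$\frac{1-\varepsilon^2}{64}\,\frac{d\sigma^2K(P^2)}n\le{\rm Form}\le\frac2{1-\varepsilon^2}\,\frac{d\sigma^2K(P^2)}n .$$

*Proof.* Subtract a fixed configuration in formation. Each spatial coordinate then obeys (1), and passing to the nearest formation subtracts its mean. Apply Proposition 6 to each coordinate. ∎

Thus the Kemeny constant still determines the order of the average formation error. Theorem 2(b) shows that individual vehicles have no such guarantee: a vehicle with bounded nominal error can have polynomially large error under arbitrarily small gain variations.

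## V. Conclusion

Under a spectral tolerance and a common stationary distribution, time variation can raise the disagreement above the hitting-time formula by a factor of order $\tau^\rho$, and by no more. For uncorrelated noises and a small tolerance on each weight, the exponent is at most stretched-exponentially small in $1/\varepsilon$.

Several questions remain. The examples for Theorem 1(b) are dense and very large, and we have not shown that $\rho$ is optimal under (W). The powers $1/6$ and $3$ in Theorem 2 do not match. The lower bound in that theorem concerns one agent, so $\delta_{\rm ss}$ itself might lose only a constant factor for diagonal $\Sigma_w$ and small $\varepsilon$. Protocols whose stationary distribution changes are not covered.
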